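\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,a4wide}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\onabla}{\overline\nabla}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\co}{conv}
\DeclareMathOperator{\cocl}{cocl}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\inn}{int}
\DeclareMathOperator{\diag}{diag}

\title{On the price of strong regularity in the implicit programming approach to MPECs}
\author{Claude}
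\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the implicit programming approach of Gfrerer, Ko\v{c}vara and Outrata, a bundle method works with pseudosubgradients obtained from an adjoint equation, and it may stop at points which are not Clarke stationary. We ask how much of this defect can be removed by describing the same solution mapping through another complementarity system, chosen independently of the smooth objective. On each relatively compact open subset of its domain, every piecewise smooth solution mapping has a description with $O(1/\eps)$ complementarity conditions which fulfills the basic assumptions of the approach and whose pseudosubgradients, for normalized objectives, lie within $\eps$ of the Clarke subdifferential. Strong regularity of the description changes this picture. For a linear complementarity problem with two controls and three states, every strongly regular description of accuracy $\eps$ needs exponentially many conditions in $1/\eps$. For this problem no description fulfilling the basic assumptions attains $\eps=0$.
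\end{abstract}

\section{Introduction}

Adjoint equations of nonsmooth equilibrium problems do not always deliver Clarke subgradients. Bundle methods tolerate this as long as they receive pseudosubgradients in the sense of Norkin \cite{No80}, cf.\ \cite{DB}, but the stationarity condition which they guarantee becomes weaker. Building on \cite{GO}, Gfrerer, Ko\v{c}vara and Outrata \cite{GKO} developed this idea for the mathematical program with equilibrium constraints (MPEC)
\begin{equation}\label{EqMPEC}
\begin{array}{ll}
\mbox{minimize}&\varphi(x,y)\\
\mbox{subject to}&0\in f(x,y)+Q(x,y),\\
&x\in U_{ad},
\end{array}
\end{equation}
where $U_{ad}$ is a convex polyhedron. If the inclusion defines a continuous single-valued mapping $S:x\mapsto y$, the implicit programming (ImP) approach minimizes the reduced objective $\vartheta(x):=\varphi(x,S(x))$. The oracle of \cite{GKO} picks an arbitrary subspace from the adjoint SC (subspace containing) derivative of $Q$ and solves one linear system. Let $\Theta(x)$ be the set of its possible answers. A bounded sequence generated by the bundle trust (BT) algorithm \cite{SZ} then has an accumulation point $\hat x$ with
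\begin{equation}\label{EqStat}
0\in(\cocl\Theta)(\hat x)^T+N_{U_{ad}}(\hat x).
\end{equation}
Such a point need not be Clarke stationary for $\vartheta$; see \cite[Example 3.4]{GKO}.

Two levels of regularity occur in \cite{GKO}. Assumption (A4), called SCD regularity below, asks that all linear systems available to the oracle be nonsingular. This is enough for the convergence result. The stronger assumption (A1$'$) asks that the solution remain unique and Lipschitz under canonical perturbations. For smooth $\varphi$ it turns \eqref{EqStat} into the Clarke stationarity condition of an enhanced problem \cite[Proposition 3.3]{GKO}.

The mapping $\Theta$ depends not only on $S$ but also on the way in which the equilibrium is written down. Our aim is to find out how far \eqref{EqStat} can be sharpened by rewriting it. We admit all mixed complementarity systems with continuously differentiable data and arbitrary auxiliary variables which reproduce $S$, have a unique continuous solution and are SCD regular. We call them {\em complementarity models} of $S$. The {\em size} of a model is the number of its complementarity conditions. Its {\em gap} is the largest distance between a pseudosubgradient and $\partial_c\vartheta$, taken over all smooth objectives with $\norm{\nabla_y\varphi}\le1$. We prove the following.
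\begin{enumerate}
\item On every relatively compact open subset of its domain, a piecewise smooth mapping $S$ has models of size $O(1/\eps)$ whose gap is at most $\eps$ at every point (Theorem \ref{ThUpper}).
\item There is a linear complementarity problem with $x\in\R^2$ and $y\in\R^3$ such that every strongly regular model of size $m$ of its solution mapping has, at the origin, a gap of at least $1/(24+11\log_2m)$ (Theorem \ref{ThLower}).
\item For this problem no model, whether strongly regular or not, has gap zero (Proposition \ref{PropExact}).
\end{enumerate}
Hence \eqref{EqStat} can be brought arbitrarily close to Clarke stationarity without any change of the oracle or the bundle method. The step from (A1$'$) to (A4) is essential here, since it can reduce the required size from at least exponential to linear in $1/\eps$. We do not know whether strongly regular models of our example can have arbitrarily small gaps at all.

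Artificial stationary points are also familiar from automatic and implicit differentiation, where they are described by conservative fields \cite{BP,BLPS}. Known remedies either change the differentiation procedure \cite{Nes,KL} or impose a qualification condition on the given representation \cite{LPA,BB}. The effect of auxiliary variables on stationarity conditions is analyzed in \cite{BM}. Representations of piecewise linear systems as complementarity problems go back at least to \cite{EL}, but we are not aware of earlier bounds on the gap which range over all such representations. Our question was suggested by its Boolean analogue, the cost of removing hazards from a circuit \cite{IKLLMS}. The upper bound uses a sorting network. Such networks appear in extended formulations \cite{Goe}, where they sort numbers; here they sort the index sets available to the oracle. The example for the lower bound consists of three ridge functions in the plane and is modeled on the configuration in \v{S}ver\'ak's counterexample \cite{Sv}.

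Section 2 introduces complementarity models and their gap. Section 3 contains the construction of models with a small gap, and Section 4 is devoted to the lower bounds.

Our notation agrees with \cite{GKO}. In particular, $\onabla S$ is the B-Jacobian, $\partial_c$ the Clarke subdifferential and $N_C$ the normal cone to a convex set $C$. The mapping $\cocl\Theta$ arises from $\Theta$ by closing the graph and convexifying the values. Norms are Euclidean norms and the associated operator norms, except for the $\ell_1$-norm $\norm{\cdot}_1$. The unit vectors are $e_k$, and $M_{II}$ is the principal submatrix of $M$ with index set $I$. An empty matrix counts as nonsingular.

\section{Preliminaries}

\subsection{Complementarity models}

A continuous mapping on an open set is {\em piecewise smooth} if near every point it is a selection of finitely many $C^1$ mappings. Such mappings are locally Lipschitz \cite[Chapter 4]{Sch}.

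Consider the generalized equation (GE)
\begin{equation}\label{EqGE}
0\in f(x,z)+N_C(z),\qquad C:=\R^l\times\R^m_+,
\end{equation}
with a $C^1$ mapping $f:\R^n\times\R^{l+m}\to\R^{l+m}$. An index set $I$ with $\{1,\ldots,l\}\subset I\subset\{1,\ldots,l+m\}$ is {\em active} at a solution $(x,z)$ if $f_i(x,z)=0$ for $i\in I$ and $z_i=0$ for $i\notin I$.

\begin{definition}
Let $\Omega\subset\R^n$ be open and $S:\Omega\to\R^p$. The GE \eqref{EqGE}, together with a $C^1$ mapping $\pi:\R^n\times\R^{l+m}\to\R^p$, is a {\em complementarity model of $S$ of size $m$} if the following holds.
\begin{enumerate}[label=(M\arabic*),leftmargin=3em]
\item For each $x\in\Omega$ the GE has exactly one solution $Z(x)$, the mapping $Z$ is continuous, and $\pi(x,Z(x))=S(x)$.
\item The matrix $(\nabla_zf(x,Z(x)))_{II}$ is nonsingular whenever $x\in\Omega$ and $I$ is active at $(x,Z(x))$.
\end{enumerate}
\end{definition}

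By \cite[Section 3.1]{GKO}, the adjoint SC derivative of $N_C$ at $(Z(x),-f(x,Z(x)))$ consists of the subspaces $E\times E^\perp$, where $E$ is spanned by the $e_i$, $i\in I$, and $I$ is active. So (M1) and (M2) are the assumptions (A1) and (A4) of \cite{GKO}. The semismoothness assumption (A3) holds automatically because $C$ is polyhedral. The implicit function theorem shows that $Z$, and hence $S$, is piecewise smooth.

For an active set $I$ and $h\in\R^n$ let $\dot z$ be the solution of
\begin{equation}\label{EqLin}
\nabla f_i(x,Z(x))(h,\dot z)=0,\ i\in I,\qquad \dot z_i=0,\ i\notin I.
\end{equation}
The linear mapping $h\mapsto\nabla\pi(x,Z(x))(h,\dot z)$ is given by a $p\times n$ matrix. We collect these matrices, for all active $I$, in the finite set $\Psi(x)$.

From now on the objective $\varphi$ is continuously differentiable. If we replace the equilibrium constraint in \eqref{EqMPEC} by \eqref{EqGE} and the objective by $\varphi(x,\pi(x,z))$, then $\vartheta$ does not change. By \cite[Corollary 2.14]{GKO} the oracle now returns the transposed elements of
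\[\Theta(x)=\{\nabla_x\varphi(x,S(x))+\nabla_y\varphi(x,S(x))A\mid A\in\Psi(x)\}.\]
An index set which is active along a convergent sequence is active at its limit. Hence $\cocl\Theta=\co\Theta$ on $\Omega$. According to \cite[Theorem 3.1]{GKO}, if $U_{ad}\subset\Omega$ and the BT-algorithm with this oracle generates a bounded sequence, then one of its accumulation points fulfills \eqref{EqStat}.

\subsection{The gap of a model}

\begin{definition}
The {\em gap} of a model at $x\in\Omega$ is
\[\gamma(x):=\max\big\{\dist\big(A^Tg,\,(\co\onabla S(x))^Tg\big)\ \big|\ A\in\Psi(x),\ g\in\R^p,\ \norm g\le1\big\}.\]
\end{definition}

It follows at once that for all $A\in\co\Psi(x)$, $g\in\R^p$ and $h\in\R^n$
\begin{equation}\label{EqSupport}
g^TAh\le\max_{J\in\onabla S(x)}g^TJh+\gamma(x)\norm g\norm h.
\end{equation}
The gap is exactly the loss caused by working with \eqref{EqStat}.

\begin{proposition}\label{PropGap}
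Consider a complementarity model of $S$ on $\Omega$.
\begin{enumerate}[label=\rm(\roman*)]
\item If $\hat x\in U_{ad}\cap\Omega$ fulfills \eqref{EqStat}, then
$\dist\big(0,\partial_c\vartheta(\hat x)+N_{U_{ad}}(\hat x)\big)\le\gamma(\hat x)\norm{\nabla_y\varphi(\hat x,S(\hat x))}$.
\item For every $\bar x\in\Omega$ there is a linear objective with $\norm{\nabla_y\varphi}\le1$ such that $0\in\Theta(\bar x)$ and $\dist(0,\partial_c\vartheta(\bar x))=\gamma(\bar x)$.
\end{enumerate}
\end{proposition}
\begin{proof}
By the chain rule \cite[Theorem 2.6.6]{Cla},
\[\partial_c\vartheta(x)=\nabla_x\varphi(x,S(x))^T+(\co\onabla S(x))^T\nabla_y\varphi(x,S(x))^T.\]
This yields (i), since the distance to a convex set is a convex function. For (ii) take a pair $(A,g)$ attaining $\gamma(\bar x)$ and put $\varphi(x,y):=g^Ty-g^TAx$.
\end{proof}

\subsection{Strong regularity}\label{SubsecSR}

Fix $\bar x\in\Omega$ and put $\bar z:=Z(\bar x)$. Let $\alpha$ consist of $1,\ldots,l$ and of all $i>l$ with $\bar z_i>0$, and let $\beta:=\{i>l\mid \bar z_i=f_i(\bar x,\bar z)=0\}$. The active sets at $(\bar x,\bar z)$ are the sets $\alpha\cup I$ with $I\subset\beta$. Let $M$ be the Schur complement of the block with index set $\alpha$ in the principal submatrix of $\nabla_zf(\bar x,\bar z)$ with index set $\alpha\cup\beta$. By (M2), all principal minors of $M$ are nonzero.

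We call the model {\em strongly regular} at $\bar x$ if $u\mapsto\{z\mid u\in f(\bar x,z)+N_C(z)\}$ has the Aubin property around $(0,\bar z)$. This is true under (A1$'$). By \cite[Theorem 3]{DR} it is equivalent to strong regularity in the sense of Robinson, and by \cite[Theorem 3.1]{Rob} it holds if and only if $M$ is a P-matrix, i.e., all its principal minors are positive.

We shall need two classical facts from \cite{CPS}. Principal submatrices and Schur complements of a P-matrix are P-matrices. Further, a linear complementarity problem with a P-matrix has a unique solution, which depends Lipschitz continuously on the constant vector.

\section{On SCD regular models with a small gap}

\begin{theorem}\label{ThUpper}
Let $\Omega\subset\R^n$ be open and bounded, and let $S$ be a piecewise smooth mapping from an open set containing $\cl\Omega$ to $\R^p$. Then there is a constant $\kappa$, depending only on $S$ and $\Omega$, with the following property. For every $\eps\in(0,1]$ there is a complementarity model of $S$ on $\Omega$ with $l=m\le\kappa/\eps$ such that
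\[\dist\big(A,\co\onabla S(x)\big)\le\eps\quad\mbox{for all }x\in\Omega,\ A\in\Psi(x).\]
In particular, $\gamma(x)\le\eps$ for all $x\in\Omega$.
\end{theorem}

Together with Proposition \ref{PropGap}(i) this gives the following version of the convergence result.

\begin{corollary}
Assume in addition that $U_{ad}\subset\Omega$, and apply the BT-algorithm with the oracle belonging to the model from Theorem \ref{ThUpper}. Then for every $C^1$ objective the iterates have an accumulation point $\hat x$ with
$\dist\big(0,\partial_c\vartheta(\hat x)+N_{U_{ad}}(\hat x)\big)\le\eps\norm{\nabla_y\varphi(\hat x,S(\hat x))}$.
\end{corollary}

A false Jacobian arises when different parts of a model are linearized along different pieces of $S$. We shall compute the components of $S$ many times in a row and force almost all neighboring copies to use the same piece. The average over the copies is then nearly a convex combination of true Jacobians.

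\subsection{Systems of minimum equations}

Let $\Omega$ be open and bounded. A {\em min-system} of size $d$ is a system
\begin{equation}\label{EqMin}
\min\{a_j(x,\zeta),b_j(x,\zeta)\}=0,\quad j=1,\ldots,d,
\end{equation}
in the unknown $\zeta\in\R^d$, where each $a_j$ and $b_j$ is the sum of a linear function of $\zeta$ and a $C^1$ function of $x\in\R^n$. A {\em pattern} $D\in\{0,1\}^d$ selects the equation $a_j=0$ if $D_j=0$ and the equation $b_j=0$ if $D_j=1$. The system is {\em regular} if for each pattern the selected equations form a nonsingular linear system in $\zeta$. We denote its solution by $\zeta^D(x)$.

A {\em branch} is a continuous mapping $\zeta:\Omega\to\R^d$ which solves \eqref{EqMin}; other solutions may exist. Once a branch is fixed, we call $D$ {\em active} at $x$ if $\zeta(x)$ fulfills the equations selected by $D$.

Suppose that the system is regular, that the branch is its only solution for $x\in\Omega$, and that $\pi\zeta(x)=S(x)$ for some matrix $\pi$. Put $z:=(\zeta,\omega)\in\R^d\times\R^d_+$ and $f(x,z):=(\omega-a(x,\zeta),b(x,\zeta))$. Then the active index sets correspond to the active patterns, and \eqref{EqLin} is the linearization of the selected equations. So we obtain a complementarity model of $S$ with $l=m=d$ and
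\begin{equation}\label{EqPsiMin}
\Psi(x)=\{\pi\nabla\zeta^D(x)\mid D\mbox{ is active at }x\}.
\end{equation}

A new unknown $\mu$ with the condition $\min\{a-\mu,b-\mu\}=0$ takes the value $\min\{a,b\}$. Under each pattern it is determined by the earlier unknowns. Appending it therefore preserves regularity and does not affect the earlier components of $\zeta^D$. Since $|a|=-\min\{a,-a\}$, we can in this way {\em evaluate} any expression composed of linear operations, minima and absolute values, with one new condition for each minimum or absolute value.

The next lemma is the main tool. For $j\ne k$ let $\sigma_{jk}$ be the operation on patterns which replaces $(D_j,D_k)=(0,1)$ by $(1,0)$ and changes nothing otherwise.

\begin{lemma}\label{LemExchange}
Consider a regular min-system with a branch $\zeta$, and assume that at every $x\in\Omega$ some active pattern satisfies $D_j\ge D_k$. For $\lambda>0$ form a new system by the replacements
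\[a_j\to a_j+\lambda a_k,\qquad b_k\to b_k+\lambda b_j.\]
Then the following statements hold.
\begin{enumerate}[label=\rm(\roman*)]
\item $\zeta$ is a branch of the new system. A pattern with $D_j\ge D_k$ is active at $x$ for the new system if and only if it is so for the old one.
\item If $D$ is active at $x$ for the new system, then $\sigma_{jk}(D)$ is active at $x$ for the old one.
\item For large $\lambda$ the new system is regular. For every pattern $D$ its solution $\zeta_\lambda^D$ satisfies $\nabla\zeta^D_\lambda\to\nabla\zeta^{\sigma_{jk}(D)}$ uniformly on $\Omega$ as $\lambda\to\infty$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $(D_j,D_k)=(0,0)$, $(1,0)$ and $(1,1)$ the two selected equations are, respectively,
\[a_j+\lambda a_k=a_k=0,\qquad b_j=a_k=0,\qquad b_j=b_k+\lambda b_j=0.\]
In each case they are equivalent to the old ones. All old functions $a_i,b_i$ are nonnegative along the branch, hence so are the new ones. Since one of the unchanged patterns is active at each $x$, we obtain (i). We also obtain (ii) and (iii) for these patterns.

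For $(D_j,D_k)=(0,1)$ the selected equations can be written as
\begin{equation}\label{EqFourth}
a_k+\lambda^{-1}a_j=0,\qquad b_j+\lambda^{-1}b_k=0.
\end{equation}
If they hold at $\zeta(x)$, then all four functions vanish there by nonnegativity. This proves (ii). As $\lambda\to\infty$, the equations \eqref{EqFourth} tend to $a_k=b_j=0$, which are selected by $\sigma_{jk}(D)$ in the old system. The coefficients of $\zeta$ are constant, and the derivatives with respect to $x$ are bounded on $\Omega$. So (iii) follows from the continuity of matrix inversion.
\end{proof}

\begin{example}
In \cite[Example 3.4]{GKO} the equilibrium is
\[\min\{y_1,w_1\}=0,\quad\min\{w_2,y_2\}=0,\qquad w_1:=y_1+y_2-x,\quad w_2:=y_2+x,\]
and $\varphi=-y_1/2+y_2$. The reduced objective has the slopes $-1$ and $-1/2$, but the pattern $(0,1)$ produces the pseudosubgradient $0$ at the origin. The replacement from Lemma \ref{LemExchange} with $\lambda=2$ leads to
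\[\min\{y_1+2w_2,w_1\}=0,\quad\min\{w_2,y_2+2w_1\}=0.\]
The patterns $(0,0)$, $(1,1)$, $(1,0)$ and $(0,1)$ now give $y=(0,-x)$, $(x,0)$, $(2x,-x)$ and $(10x,-6x)$. The last two points solve the system only for $x=0$, and the solution mapping is unchanged. However, $\Theta(0)=\{-1,-1/2,-2,-11\}$, so the origin no longer fulfills \eqref{EqStat}. The determinant belonging to the pattern $(0,1)$ is $1+\lambda-\lambda^2$. It has changed its sign, and strong regularity is lost.
\end{example}

\subsection{Proof of Theorem \ref{ThUpper}}

{\em Step 1: The pieces of $S$.} By compactness of $\cl\Omega$ and multiplication with cut-off functions, we find $C^1$ mappings $S^1,\ldots,S^K:\R^n\to\R^p$, $K\ge2$, such that $S$ is a selection of them on $\Omega$. Put
\[P_c:=\cl\inn\{x\in\Omega\mid S(x)=S^c(x)\},\quad c=1,\ldots,K.\]
A finite union of relatively closed sets without interior points has no interior point. Hence the sets $P_c$ cover $\Omega$. Moreover,
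\begin{equation}\label{EqPieces}
S(x)=S^c(x)\quad\mbox{and}\quad\nabla S^c(x)\in\onabla S(x)\qquad\mbox{for }x\in\Omega\cap P_c.
\end{equation}
Choose smooth functions $\psi_c\ge0$ on $\R^n$ whose zero sets are exactly the closed sets $P_c$.

Introduce unknowns $\hat y_1,\ldots,\hat y_p$ with the equations $\min_c|\hat y_k-S_k^c(x)|=0$. In the $k$-th equation the outermost binary minimum is the condition belonging to $\hat y_k$, and all inner operations are evaluated. Under any pattern this equation becomes $\pm(\hat y_k-S^c_k(x))=0$ for some $c$. Next evaluate
\[\phi_c:=3\norm{\hat y-S^c(x)}_1+\psi_c(x),\quad c=1,\ldots,K.\]
The result is a regular min-system $\Sigma_0$ whose size does not depend on $\eps$. We fix its branch with $\hat y=S(x)$. Along this branch
\begin{equation}\label{EqPhi}
\phi_c\ge3|S_k(x)-S_k^c(x)|\ \mbox{ for all }k,\qquad \phi_c=0\ \Leftrightarrow\ x\in P_c.
\end{equation}

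\medskip
{\em Step 2: The copies.} Put $S_0:=0$ and $S_0^c:=0$. For a positive integer $T$ let $N:=(p+1)T$. We split $\{1,\ldots,N\}$ into $T$ consecutive {\em groups} of length $p+1$, and $k(i)\in\{0,\ldots,p\}$ denotes the position of $i$ in its group. For each $i$ introduce unknowns $v_i$ and $\mu_{i,2},\ldots,\mu_{i,K-1}$, and set
\[r_{i,c}:=4^{ic}\big(v_i-S^c_{k(i)}(x)+\phi_c\big),\qquad\mu_{i,1}:=r_{i,1},\qquad\mu_{i,K}:=0.\]
We append to $\Sigma_0$ the conditions
\begin{equation}\label{EqCopies}
\min\{\mu_{i,c-1}-\mu_{i,c},\ r_{i,c}-\mu_{i,c}\}=0,\quad i=1,\ldots,N,\ c=2,\ldots,K,
\end{equation}
and call the resulting min-system $\Sigma$. Let $d$ be its size and $\zeta$ the vector of its unknowns.

The conditions \eqref{EqCopies} say that $\mu_{i,c}=\min_{c'\le c}r_{i,c'}$ and $\min_cr_{i,c}=0$. Along the branch of $\Sigma_0$ they have, by \eqref{EqPhi}, exactly one solution, and it satisfies
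\[v_i=\max_c\big(S^c_{k(i)}(x)-\phi_c\big)=S_{k(i)}(x).\]
This defines a branch $\zeta(x)$ of $\Sigma$, along which
\begin{equation}\label{EqCompar}
\tfrac23\,4^{ic}\phi_c\le r_{i,c}\le\tfrac43\,4^{ic}\phi_c.
\end{equation}
Define the matrix $\pi$ by
\[(\pi\zeta)_k:=\frac1T\sum_{\tau=0}^{T-1}\big(v_{\tau(p+1)+k+1}-v_{\tau(p+1)+1}\big),\quad k=1,\ldots,p.\]
Then $\pi\zeta(x)=S(x)$.

For a pattern $D$ let $D_{i,c}$ be the entries belonging to \eqref{EqCopies}. Let $c(i)$ be the largest $c$ with $D_{i,c}=1$, and put $c(i):=1$ if there is none. The selected equations imply $r_{i,c(i)}=0$, that is,
\begin{equation}\label{EqV}
v_i=S^{c(i)}_{k(i)}(x)-\phi_{c(i)}.
\end{equation}
They also determine the $\mu_{i,c}$ recursively. Hence $\Sigma$ is regular.

\medskip
{\em Step 3: Sorted patterns.} Call $D$ {\em sorted} if $D_{1,c}\ge D_{2,c}\ge\cdots\ge D_{N,c}$ for every $c$.

First we show that at each $x\in\Omega$ some sorted pattern is active. Choose any active entries for $\Sigma_0$, and put $D_{i,c}=1$ if and only if $r_{i,c}\le r_{i,c'}$ for all $c'<c$. This pattern is active. If $D_{i+1,c}=1$ and $c'<c$, then \eqref{EqCompar} gives $4^{(i+1)c}\phi_c\le2\cdot4^{(i+1)c'}\phi_{c'}$. Therefore $4^{ic}\phi_c\le\frac12\,4^{ic'}\phi_{c'}$. Using \eqref{EqCompar} again, we obtain $r_{i,c}\le r_{i,c'}$, so that $D_{i,c}=1$.

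Now let $D$ be any sorted pattern which is active at $x$. From $r_{i,c(i)}=0$, \eqref{EqCompar} and \eqref{EqPhi} we infer that $x\in P_{c(i)}$ for all $i$. The sequence $c(i)$ is nonincreasing, so it is constant on all but at most $K-1$ groups.

The matrix $\pi\nabla\zeta^D(x)$ is the average of $T$ matrices, one for each group. If $c(i)$ equals $c$ on a whole group, then $\phi_c$ cancels in the differences of \eqref{EqV}, and the matrix of this group is $\nabla S^c(x)$. It belongs to $\onabla S(x)$ by \eqref{EqPieces}. Under the pattern $D$ the functions $\phi_c$ are determined by $\Sigma_0$ alone. So the matrices of all groups and all $\nabla S^c(x)$ are bounded on $\Omega$ by a constant $\Lambda\ge1$ which is independent of $T$ and $D$. Thus, with $T:=\lceil4\Lambda K/\eps\rceil$,
\begin{equation}\label{EqSorted}
\dist\big(\pi\nabla\zeta^D(x),\co\onabla S(x)\big)\le\frac{2\Lambda(K-1)}T\le\frac\eps2.
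\end{equation}

\medskip
{\em Step 4: Sorting.} Bubble sort provides a fixed sequence $\sigma_1,\ldots,\sigma_L$ of operations of the form $\sigma_{(i,c),(i+1,c)}$ such that $\sigma_1\circ\cdots\circ\sigma_L$ maps every pattern to a sorted one. We apply Lemma \ref{LemExchange} to $\Sigma$ with $\sigma_1$, to the resulting system with $\sigma_2$, and so on. By part (i) of the lemma, sorted active patterns stay active. So its assumption is fulfilled at every stage. At each stage we choose $\lambda$ so large that the system remains regular and the error in part (iii) is at most $\eps/(2L\norm\pi)$.

We arrive at a regular system $\Sigma'$ of size $d$ with the same branch. If $D$ is active at $x$ for $\Sigma'$, then by part (ii) the sorted pattern $\sigma_1\circ\cdots\circ\sigma_L(D)$ is active at $x$ for $\Sigma$. The two corresponding matrices in \eqref{EqPsiMin} differ by at most $\eps/2$. By \eqref{EqSorted}, every active pattern of $\Sigma'$ thus yields a matrix within $\eps$ of $\co\onabla S(x)$.

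\medskip
{\em Step 5: Uniqueness.} The system $\Sigma'$ may have further solutions. Let $a_j,b_j$ be the functions of the unmodified system $\Sigma$. We evaluate
\[\rho:=\big|\min_c\phi_c\big|+\sum_{j=1}^d\big|\min\{a_j,b_j\}\big|\]
and append a last unknown $\xi$ with the condition
\[\min\{\xi-\rho,\,-\xi-\rho\}=0,\quad\mbox{that is,}\quad|\xi|+\rho=0.\]
Under each pattern the new unknowns are determined successively by $x$ and $\zeta$. So the enlarged system is regular, and the $\zeta$-components of its pattern solutions are those of $\Sigma'$.

Every solution has $\xi=\rho=0$. Then $\zeta$ solves $\Sigma$ and $\phi_c=0$ for some $c$. This means that $x\in P_c$ and $\hat y=S^c(x)=S(x)$, whence $\zeta=\zeta(x)$. Conversely, $\rho=0$ along the branch. Therefore the enlarged system has exactly one solution, and it is continuous in $x$. Its active patterns restrict to active patterns of $\Sigma'$.

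The enlarged system has size $3d+K+1$, and $d$ is the size of $\Sigma_0$ plus $(p+1)(K-1)T$. In view of \eqref{EqPsiMin} the proof is complete.\qed

\begin{remark}
Theorem \ref{ThUpper} is an existence result. The construction uses all pieces of $S$, whose number may be large, and we give no bound on its coefficients.
\end{remark}

\section{Lower bounds}

Let $\nu_1,\nu_2,\nu_3\in\R^2$ be unit vectors with $\nu_1+\nu_2+\nu_3=0$. Throughout this section $S:\R^2\to\R^3$ is the solution mapping of the linear complementarity problem
\begin{equation}\label{EqExample}
0\le y_k\ \perp\ y_k-\nu_k^Tx\ge0,\quad k=1,2,3,
\end{equation}
so that $S_k(x)=\max\{0,\nu_k^Tx\}$. The set $\onabla S(0)$ consists of the six matrices with rows $t_k\nu_k^T$, where $t\in\{0,1\}^3$ and $t_1+t_2+t_3\in\{1,2\}$.

\begin{theorem}\label{ThLower}
Consider a complementarity model of $S$ of size $m$ on an open neighborhood of the origin. If it is strongly regular at the origin, then
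\[\gamma(0)\ge\frac1{24+11\log_2m}.\]
\end{theorem}

\begin{proposition}\label{PropExact}
Every complementarity model of $S$ on an open neighborhood of the origin has $\gamma(0)>0$.
\end{proposition}

By Proposition \ref{PropGap}(ii), each model therefore admits a linear objective for which the oracle may return $0$ at the origin, although $\dist(0,\partial_c\vartheta(0))=\gamma(0)>0$. This $\vartheta$ is positively homogeneous, so $\partial_c\vartheta(x)\subset\partial_c\vartheta(0)$ for all $x$. Hence it has no Clarke stationary point in $\R^2$ at all. Theorems \ref{ThUpper} and \ref{ThLower} yield the announced separation.

\begin{corollary}
For $\eps\in(0,1]$, the solution mapping of \eqref{EqExample} has a complementarity model on the open unit ball of size $O(1/\eps)$ with gap at most $\eps$ everywhere. Every such model with gap at most $\eps$ which is strongly regular at the origin has size at least $2^{(1/\eps-24)/11}$.
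\end{corollary}

\subsection{Linearization at the origin}

Fix a model of $S$ and write $\gamma:=\gamma(0)$. Let $\alpha$, $\beta$ and $M$ be as in Section \ref{SubsecSR} with $\bar x=0$. For $h\in\R^2$ and $v\in\R^\beta$ there is exactly one $\dot z$ with
\[\dot z_\beta=v,\qquad\dot z_i=0,\ i\notin\alpha\cup\beta,\qquad\nabla f_\alpha(0,\bar z)(h,\dot z)=0.\]
With suitable matrices $B$, $G$ and $E$ we then have
\[w:=\nabla f_\beta(0,\bar z)(h,\dot z)=Mv+Bh,\qquad\nabla\pi(0,\bar z)(h,\dot z)=Gv+Eh.\]
We call $Gv+Eh$ the {\em output}. By \eqref{EqLin}, $\Psi(0)=\{A_I\mid I\subset\beta\}$, where $A_Ih$ is the output of the solution of
\[w_i=0,\ i\in I,\qquad v_i=0,\ i\in\beta\setminus I.\]

Put $x^j:=2\nu_j$, $j=1,2,3$. Then $x^1+x^2+x^3=0$ and $\nu_k^Tx^j=-1$ for $k\ne j$. In particular, $S_k(x^j)=0$ for $k\ne j$.

\begin{lemma}\label{LemLin}
\begin{enumerate}[label=\rm(\roman*)]
\item For each $h\in\R^2$ the problem $0\le v\perp Mv+Bh\ge0$ has a solution with output $S(h)$.
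\item For all $A\in\co\Psi(0)$ and $\{i,j,k\}=\{1,2,3\}$ one has
\begin{gather}
|e_k^TA(x^i-x^j)|\le2\sqrt3\,\gamma,\label{EqCross}\\
1\le3\gamma+3\max_{r\ne s}|e_r^TAx^s|.\label{EqTrace}
\end{gather}
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Since $Z$ is locally Lipschitz, the quotients $(Z(th)-\bar z)/t$ have an accumulation point $\dot z$ as $t\downarrow0$. For small $t$ we have $f_\alpha(th,Z(th))=0$ and $Z_i(th)=0$ for $i\notin\alpha\cup\beta$. For $i\in\beta$ the quantities $Z_i(th)$ and $f_i(th,Z(th))$ are nonnegative and complementary, and both vanish at $t=0$. Passing to the limit, we see that $v=\dot z_\beta$ is a solution. Its output is $\lim_{t\downarrow0}S(th)/t=S(h)$.

(ii) The vector $x^i-x^j$ has length $2\sqrt3$ and is orthogonal to $\nu_k$. So $e_k^TJ(x^i-x^j)=0$ for $J\in\onabla S(0)$, and \eqref{EqSupport} with $g=\pm e_k$ gives \eqref{EqCross}.

Next take $g=(-\frac12,1,1)^T$, so that $\norm g\norm{x^1}=3$. For $J\in\onabla S(0)$ we have $g^TJx^1=-(t_1+t_2+t_3)\le-1$. Hence $g^TAx^1\le-1+3\gamma$ by \eqref{EqSupport}. On the other hand, $x^1=-x^2-x^3$ implies
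\[g^TAx^1=\tfrac12e_1^TAx^2+\tfrac12e_1^TAx^3+e_2^TAx^1+e_3^TAx^1\ge-3\max_{r\ne s}|e_r^TAx^s|.\qedhere\]
\end{proof}

\subsection{Proof of Theorem \ref{ThLower}}

We shall replace the complementarity conditions by linear equations in a logarithmic number of rounds. Each round preserves the solutions at two of the points $x^1,x^2,x^3$, and \eqref{EqCross} then controls the relevant outputs at the third one.

Since $S$ is not linear, Lemma \ref{LemLin}(i) shows that $\beta\ne\emptyset$. For a partition $\beta=I_0\cup I_1\cup R$ consider the problem
\begin{equation}\label{EqFrozen}
w=Mv+Bh,\qquad v_i=0,\ i\in I_0,\qquad w_i=0,\ i\in I_1,\qquad0\le v_i\perp w_i\ge0,\ i\in R.
\end{equation}
After elimination of $v_{I_0}$ and $v_{I_1}$ it becomes a linear complementarity problem whose matrix is a Schur complement in a principal submatrix of $M$. By strong regularity this is a P-matrix. So \eqref{EqFrozen} has a unique solution, which is continuous in $h$. Let $F(h)$ be its output.

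The mapping $F$ is a continuous selection of the linear mappings $A_I$. Hence for any $h,h'$ there is some $A\in\co\Psi(0)$ with $F(h)-F(h')=A(h-h')$. From \eqref{EqCross} we conclude that
\begin{equation}\label{EqPin}
|F_k(x^i)-F_k(x^j)|\le2\sqrt3\,\gamma\quad\mbox{for }\{i,j,k\}=\{1,2,3\}.
\end{equation}
To the partition we assign the number
\[\delta:=\max_{k\ne j}|F_k(x^j)|.\]
We start with $R=\beta$. Then $F=S$ by Lemma \ref{LemLin}(i), and so $\delta=0$.

Given a partition, the {\em label} of an index $r\in R$ at $x^j$ is $0$ if the solution of \eqref{EqFrozen} for $h=x^j$ has $v_r=0$. Otherwise the label is $1$, and then $w_r=0$. In one {\em round} we choose two of the three points. Every $r\in R$ which has the same label at both of them is moved to $I_0$ or $I_1$ according to this label.

The old solutions at the two chosen points solve the new problem. By uniqueness they are the new solutions, so the outputs and labels at these points do not change. Let $x^j$ be the remaining point and $k\ne j$. If $i$ is the third index, then $x^i$ is one of the chosen points and $k\ne i$. Applying \eqref{EqPin} to the new problem, we get
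\[|F^{\rm new}_k(x^j)|\le|F^{\rm new}_k(x^i)|+2\sqrt3\,\gamma=|F^{\rm old}_k(x^i)|+2\sqrt3\,\gamma\le\delta^{\rm old}+2\sqrt3\,\gamma.\]
Thus a round increases $\delta$ by at most $2\sqrt3\,\gamma$.

In the first round we choose an arbitrary pair. After any round, each index left in $R$ has different labels at the two points just chosen. Its label at the third point therefore agrees with exactly one of these two. So the third point agrees with one of the two points on at least half of $R$, and we choose this pair for the next round. Consequently, $|R|\le2^{1-\tau}m$ after $\tau$ rounds.

After $\tau=\lfloor\log_2m\rfloor+2$ rounds the set $R$ is empty. Then $F$ is the linear mapping $A_{I_1}\in\Psi(0)$, and $\delta\le2\sqrt3\,\tau\gamma$. Now \eqref{EqTrace} yields
\[1\le3\gamma+3\delta\le\big(3+6\sqrt3\,(\log_2m+2)\big)\gamma\le(24+11\log_2m)\,\gamma.\tag*{\qed}\]

\subsection{Proof of Proposition \ref{PropExact}}

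Assume that $\gamma=0$. For $s\in\R^\beta$ put $H(s):=\diag(s)M+\diag(\mathbf 1-s)$, where $\mathbf 1$ is the vector of ones, and
\[V(s):=-H(s)^{-1}\diag(s)B,\qquad A(s):=E+GV(s).\]
If $s$ is the indicator vector of $I\subset\beta$, then $\det H(s)=\det M_{II}\ne0$ and $A(s)=A_I$. So $A$ is a rational matrix function which is defined at all points of $\{0,1\}^\beta$.

For fixed vectors $g$ and $h$ we have
\[\det H(s)\cdot g^TA(s)h=\det\begin{pmatrix}H(s)&\diag(s)Bh\\ g^TG&g^TEh\end{pmatrix}.\]
The variable $s_r$ occurs only in row $r$, so this polynomial is affine in each variable. For $g=e_k$ and $h=x^i-x^j$ with $\{i,j,k\}=\{1,2,3\}$ it vanishes on $\{0,1\}^\beta$ by \eqref{EqCross}, and hence it vanishes identically. It follows that the $k$-th row of $A(s)$ equals $t_k(s)\nu_k^T$ with a rational function $t_k$.

Differentiating the identity $H(s)V(s)=-\diag(s)B$ with respect to $s_r$ gives
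\[H(s)\,\partial_rV(s)=-e_re_r^T\big(B+MV(s)-V(s)\big).\]
So $\partial_rA(s)$ has rank at most one. Its rows are $\partial_rt_k(s)\nu_k^T$, and the $\nu_k$ are pairwise linearly independent. Hence $\partial_rt_k\cdot\partial_rt_{k'}\equiv0$ for $k\ne k'$. Since these functions are rational, for each $r$ at most one of the derivatives $\partial_rt_k$ is not identically zero. Therefore $\beta$ splits into disjoint sets $\beta_1,\beta_2,\beta_3$ such that $t_k$ depends only on the variables $s_r$ with $r\in\beta_k$.

Fix $k$ and $j\ne k$. By Lemma \ref{LemLin}(i) there is some $s^k\in\{0,1\}^\beta$ with $A(s^k)x^j=S(x^j)$. The $k$-th row of this equation reads $t_k(s^k)=0$. Let $s\in\{0,1\}^\beta$ coincide with $s^k$ on $\beta_k$ for $k=1,2,3$. Then $A(s)=0$ belongs to $\Psi(0)$, which contradicts \eqref{EqTrace}.\qed

\begin{remark}
It is essential in both lower bounds that the model is chosen before the objective. For a single linear objective, $\vartheta$ is a positively homogeneous piecewise linear real-valued function, and it has a max-min representation in terms of its linear pieces \cite[Chapter 2]{Sch}. Evaluating this representation gives a strongly regular model of $\vartheta$ with gap zero at the origin. Further, the lower bounds concern the whole set of subspaces which the oracle may select and which enters \eqref{EqStat}. They do not rule out a more careful selection at an individual point.
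\end{remark}

\section{Conclusion}

For complementarity models which are chosen independently of the smooth objective, we have obtained the following answers.
\begin{enumerate}
\item[(i)] For piecewise smooth solution mappings and bounded sets of controls, the stationarity condition of \cite{GKO} can be brought within any $\eps>0$ of Clarke stationarity. This takes $O(1/\eps)$ complementarity conditions and uses only SCD regularity.
\item[(ii)] Under strong regularity, the same accuracy can require exponentially many conditions in $1/\eps$. This happens already for two controls and three states.
\item[(iii)] For the same equilibrium, no model of any size makes the two stationarity conditions coincide for all objectives.
\end{enumerate}
It remains open whether the bound in Theorem \ref{ThLower} can be replaced by a positive constant independent of $m$.

\end{document}
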